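# Algebraic Geometrical Lower Bounds on Step-Size Design for the Replica Exchange Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica exchange Monte Carlo method needs a Metropolis step size for every temperature and coordinate. For non-identifiable models, Nagata and Mototake proposed to read these step sizes off the largest poles $-\lambda,-\lambda_i$ of zeta functions and their orders $m,m_i$. We determine how far such a design can be improved. We consider targets proportional to $e^{-nf}\varphi$ on a cube, with $f$ comparable to a polynomial and $\varphi$ bounded above and below, sampled by coordinatewise Gaussian updates. The cost is the number of stationary steps needed to estimate all bounded functions of the replicas to a small fixed accuracy. Suppose that $m\ge2$ and the temperatures are geometrically spaced. Then every choice of step sizes that is monotone in temperature costs at least $n^c$, and every choice whatsoever costs at least $\exp(c\sqrt{\log n})$. A non-monotone design attains the latter bound, up to the constant $c$, for $f=(w_1\cdots w_d)^2$. We also show that, with geometric spacing, the Nagata–Mototake rule has polylogarithmic cost if $\sum_i(\lambda_i-\lambda)=\lambda$, and costs at least $n^c$ otherwise.

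## 1 Introduction

In neural networks, mixtures and other hierarchical models, the Bayesian posterior concentrates on a set with singularities [1]. A common way to sample it is the replica exchange Monte Carlo method [2], which runs Metropolis chains at several temperatures and swaps their states. Its user must choose the temperatures and the step sizes.

Algebraic geometry has been applied to both choices. Nagata and Watanabe [3] computed the exchange ratio and found that geometric spacing keeps it asymptotically constant. Nagata and Mototake [4] studied the acceptance rate and proposed step sizes of the form $(\log n)^{m_i-m}n^{-(\lambda_i-\lambda)}$ at inverse temperature $n$. Both analyses concern a single transition. They do not say how long the resulting sampler must run, or how much other step sizes could gain.

The convergence of tempering has mostly been studied for multimodal targets. Slow mixing is known for the mean-field Potts model and for modes of unequal widths [5, 6]. Son [7] and Rudzis [8] recently proved upper bounds on the relaxation time that are polynomial in $n$. The main condition on the target in [8] is a bounded second moment of $nf$, which holds for the targets considered here. At a single temperature, there are results for the Metropolis algorithm near smooth ridges [9] and for Langevin dynamics near singular zero sets [10]. To our knowledge, no lower bound for replica exchange has been derived from the singularity type of the target.

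The aim of this study is to prove such bounds and to show by construction how sharp they are. The obstruction is the order $m$ of the pole. It contributes only a logarithmic factor to the normalizing constant. Nevertheless, for energies comparable to a polynomial, $m\ge2$ forces polynomial cost for all step sizes that follow a power of the temperature, even if the target has a single mode. The proof uses a valuation to construct rational functions that reveal the temperature of a state but are almost conserved by the Metropolis updates.

## 2 Background

Let $W=[-1,1]^d$ and $[d]=\{1,\dots,d\}$. For $n\ge1$ the target distribution is

$$p_n(w)=\frac{e^{-nf(w)}\varphi(w)}{Z(n)},\qquad Z(n)=\int_W e^{-nf(w)}\varphi(w)\,dw .$$

The symbol $\asymp$ denotes equality up to positive constant factors. We assume the following throughout.

**Assumption A.** The density $\varphi$ vanishes outside $W$, and $\varphi\asymp1$ on $W$. The function $f$ is measurable and $f\asymp F$ on $W$, where $F$ is a nonzero real polynomial with $F\ge0$ on $W$ and $F(0)=0$.

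Let $-\lambda$ and $-\lambda_i$ be the largest poles of $\int_W F^z dw$ and $\int_W|w_i|F^zdw$, and let $m$ and $m_i$ be their orders. The poles are rational, and [1]

$$Z(n)\asymp\frac{(\log en)^{m-1}}{n^\lambda},\qquad E_{p_n}|w_i|\asymp\frac{(\log en)^{m_i-m}}{n^{\lambda_i-\lambda}}. \tag{1}$$

In particular,

$$E_{p_n}e^{nf/2}=Z(n/2)/Z(n)\le C. \tag{2}$$

### Replica exchange Monte Carlo method

A *ladder* is a sequence $1\le n_0\le\dots\le n_K=n$. The state is $X=(w^0,\dots,w^K)$, and the stationary distribution is $\Pi=\prod_kp_{n_k}$. One step performs one of the following operations, each with probability $1/2$.

1. Choose a replica $k$ and a coordinate $i$ uniformly. Propose to add a $\mathcal N(0,\sigma_{k,i}^2)$ variable to $w^k_i$.
2. Choose $k<K$ uniformly. Propose to exchange $w^k$ and $w^{k+1}$.

A proposal $X'$ is accepted with probability $\min(1,\Pi(X')/\Pi(X))$.

### Parameter design of the replica exchange method

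The ladder is *geometric* if $n_k=b^k$ for a fixed $b>1$. The *Nagata–Mototake rule* sets $\sigma_{k,i}=\sigma_i(n_k)$, where

$$\sigma_i(\beta)\asymp(\log e\beta)^{m_i-m}\beta^{-(\lambda_i-\lambda)}. \tag{3}$$

We take (3) as a prescription, and do not use the acceptance formula from which it was obtained.

## 3 Main Analysis: lower bounds on the sampling time

### Problem Setting

Start the chain from $\Pi$. The *sampling time* $T_\varepsilon$ is the least $T$ such that

$$\operatorname{Var}\Big(\frac1T\sum_{t=0}^{T-1}\Phi(X_t)\Big)\le\varepsilon\qquad\text{for every measurable }\Phi\text{ with }|\Phi|\le1 .$$

This variance is at most $2/(T\cdot\text{gap})$, so our lower bounds also apply to the inverse spectral gap.

Positive constants $c,C$ may change from line to line. They may depend on the target, on $b$, and on the functions $\sigma_i(\cdot)$ when these are given. They do not depend on $n$, or otherwise on the ladder and step sizes. We use three known results.

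**(R) Resolution of singularities** [11, 1]. Given finitely many nonzero rational functions, $W$ is covered up to a null set by finitely many injective charts $g:(0,1)^d\to W$, $w=g(u)$, with the following properties:

- The map $g$ is analytic on $[0,1]^d$, and each $u_j$ is a rational function of $w$.
- The given functions, $F$ and the Jacobian of $g$ are Laurent monomials in $u$ times analytic functions without zeros on $[0,1]^d$.

To obtain the charts, resolve the product of $F$, $\prod_i(1-w_i^2)$ and all numerators and denominators, and split the coordinate neighborhoods into orthants. With $x_j=-\log u_j$ we have

$$F\asymp e^{-\langle\nu,x\rangle},\qquad dw\asymp e^{-\langle\mu,x\rangle}dx,\qquad \nu_j\ge0,\quad\mu_j\ge1,\quad\mu_j\ge\lambda\nu_j .$$

Call $j$ *critical* if $\mu_j=\lambda\nu_j$. The largest number of critical indices in a chart is $m$. We write $u=(u',u'')$ and $x=(x',x'')$ for the critical and noncritical parts.

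**(V) Abhyankar's inequality** [12, Theorem 3.4.3]. In an extension of valued fields of transcendence degree one, the increase in the rational rank of the value group plus the transcendence degree of the residue field extension is at most one.

**(P) The Carbery–Wright inequality** [13, Theorem 8]. Let $\xi$ be standard Gaussian or uniform on $[-1,1]^d$. Let $P\ne0$ be a polynomial of degree at most $q$ whose largest coefficient has modulus $\|P\|$. Then $\Pr(|P(\xi)|\le\delta\|P\|)\le C_{d,q}\,\delta^{1/q}$.

### Main Theorems

There is $\varepsilon_0>0$, depending only on $f$ and $\varphi$, such that the following hold under Assumption A for every fixed $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $n$.

**Theorem 1.** *Suppose that $m\ge2$ and the ladder is geometric.*

*(a) Every choice of step sizes has $T_\varepsilon\ge\exp(c\sqrt{\log n})$.*

*(b) If $\sigma_{k,i}$ is monotone in $k$ for each $i$, then $T_\varepsilon\ge n^c$.*

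**Theorem 2.** *Suppose that $F=(w_1\cdots w_d)^2$, so that $m=d$, and the ladder is geometric. Put $r=\lceil\sqrt K\rceil$ and $\sigma_{k,i}=b^{-r\,(k\bmod r)}$. Then $T_\varepsilon\le\exp(C\sqrt{\log n})$.*

**Theorem 3.** *Let $\sigma_{k,i}=\sigma_i(n_k)$ for fixed functions $\sigma_i(\beta)=\beta^{-t_i+o(1)}$. Then $T_\varepsilon\ge n^c$ on every ladder, unless $m=1$ and $\lambda=\sum_{i\in B}t_i$ for some $B\subset[d]$.*

**Theorem 4.** *We always have $\sum_i(\lambda_i-\lambda)\le\lambda$. Let the step sizes follow rule (3).*

*(a) If the inequality is strict, then $T_\varepsilon\ge n^c$ on every ladder.*

*(b) If equality holds, then $T_\varepsilon\le(\log n)^C$ on a geometric ladder.*

The upper bounds are proved in the appendices. For the lower bounds we show four lemmas. The first says that logarithms of rational functions concentrate near a set of dimension at most $m$. It is a quantitative relative of the concentration of volume forms on a skeleton [14].

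**Lemma 1.** *Let $(H_a)$ be a finite list of nonzero rational functions, and put $\Lambda(w)=(-\log|H_a(w)|)_a$. There is a finite union $\mathcal V$ of linear subspaces of dimension at most $m$ such that, for all $\beta\ge1$ and $r\ge0$,*

$$p_\beta\big(|\log(\beta F)|+\operatorname{dist}(\Lambda,\mathcal V)>r\big)\le Ce^{-cr}.$$

**Proof of Lemma 1.** Apply (R) to the list. In each chart, $\Lambda$ is a linear function of $x$ plus a bounded term. Let $\mathcal V$ be the union over the charts of the images of $\{x''=0\}$ under these linear functions. Then $\operatorname{dist}(\Lambda,\mathcal V)\le C(1+|x''|)$.

Put $\tau=\log\beta-\langle\nu,x\rangle=\log(\beta F)+O(1)$. By (1), the density of $p_\beta$ in $x$ is at most

$$C(\log e\beta)^{1-m}\exp(-ce^{\tau}+\lambda\tau-c|x''|)\le C(\log e\beta)^{1-m}e^{-\lambda|\tau|-c|x''|}.$$

For fixed $x''$ and $j\in\mathbb Z$, the set of $x'\ge0$ with $j\le\tau\le j+1$ has volume at most $C(\log e\beta+|j|)^{m-1}$. Summing over $j$ and integrating over $x''$ shows that $|\tau|+|x''|$ has an exponential moment bounded uniformly in $\beta$. $\Box$

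Next we construct the almost conserved functions. Fix a chart with $m$ critical indices, numbered $1,\dots,m$. From now on, $\nu$ denotes $(\nu_1,\dots,\nu_m)$. Choose $s\in(0,\infty)^m$ with $\mathbb Q$-linearly independent entries and $\langle\nu,s\rangle=1$.

A nonzero polynomial $P(w)$ has an expansion $\sum_\alpha c_\alpha(u'')u'^\alpha$ near $u=0$. Among the exponents with $c_\alpha\not\equiv0$, exactly one minimizes $\langle\alpha,s\rangle$. We denote it by $\alpha(P)$ and call the corresponding $c_\alpha$ the leading coefficient. Both notions extend to quotients. Then

$$v(h)=\langle\alpha(h),s\rangle,\qquad v(0)=\infty,$$

is a valuation of $\mathbb R(w)$. It is nonnegative on polynomials, and $\alpha(F)=\nu$.

Expand a rational differential form $\omega$ in wedge products of the $d\log u_j$, and let $v(\omega)$ be the least value of its coefficients. For $dw_1\wedge\dots\wedge dw_d$ this is the usual log discrepancy [15]. The operators $u_j\partial/\partial u_j$ create no new exponents, so $v(d\log h)\ge0$. Also $v(\omega\wedge\omega')\ge v(\omega)+v(\omega')$. For $A\subset[d]$ define

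$$dw_A=\bigwedge_{i\in A}dw_i,\qquad\kappa(A)=v(dw_A)\ge0,\qquad \ell_i=\kappa([d])-\kappa([d]\setminus\{i\}).$$

By (R), $\kappa([d])=\lambda$. We write $\ell_i=\langle a_i,s\rangle$ with $a_i\in\mathbb Z^m$, and $\partial_i=\partial/\partial w_i$.

**Lemma 2.** *(i) The minimum of $v(\partial_ih/h)$ over nonzero rational functions $h$ is attained and equals $-\ell_i$.*

*(ii) Let $I\subset\{i:\ell_i\in\mathbb Q\}$. Suppose that $m\ge2$, or that no $B\subset I$ has $\sum_{i\in B}\ell_i=\lambda$. Then there are an integer $N\ge1$ and rational functions $h_1,\dots,h_m$ such that $\alpha(h_j)$ is $N$ times the $j$-th unit vector and*

$$v(\partial_ih_j/h_j)>-\ell_i\qquad(i\in I,\ 1\le j\le m).$$

**Proof of Lemma 2.** Let $\mathbb K_A=\mathbb R(w_i:i\in A)$, and let $\Gamma_A$ be the $\mathbb Q$-span of $v(\mathbb K_A^\times)$. Consider the sum of $\dim\Gamma_A$ and the transcendence degree over $\mathbb R$ of the residue field of $\mathbb K_A$. It is $0$ for $A=\emptyset$. It is at least $d$ for $A=[d]$, as the functions $u_j$ show. By (V), adding one index raises it by at most one. Hence it equals $|A|$ for every $A$.

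We can therefore choose $z_1,\dots,z_{|A|}\in\mathbb K_A$ such that the values of some of them form a basis of $\Gamma_A$, while the others have value zero and their residues form a transcendence basis. Call such a system *adapted*. We claim that it satisfies

$$v(d\log z_1\wedge\dots\wedge d\log z_{|A|})=0. \tag{4}$$

If $z$ has leading coefficient $c_z(u'')$, then modulo forms of positive value,

$$d\log z=\sum_{l\le m}\alpha_l(z)\,d\log u_l+d\log c_z .$$

The first group of $z_j$ has linearly independent exponents. The second group has exponent zero. Its leading coefficients are the residues, which are algebraically independent algebraic functions of $u''$. Their differentials are linearly independent by the Jacobian criterion. This proves (4).

We draw four consequences. For $i\in A$ we write $A'=A\setminus\{i\}$.

*First, $\kappa(A)\in\Gamma_A$.* Indeed, $dw_A$ is an element of $\mathbb K_A^\times$ times the form in (4).

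*Second, $\Gamma_A\ne0$ implies $\kappa(A)>0$.* Take a nonzero polynomial $P$ in $(w_i)_{i\in A}$ of least degree with $v(P)>0$. Some $\partial_iP$ is nonzero, and it has value zero by minimality. The identity $\partial_iP\,dw_A=\pm P\,d\log P\wedge dw_{A'}$ gives $\kappa(A)\ge v(P)$.

*Third,*

$$\min_{h\in\mathbb K_A^\times}v(\partial_ih/h)=\kappa(A')-\kappa(A). \tag{5}$$

The inequality $\ge$ follows from $(\partial_ih/h)\,dw_A=\pm d\log h\wedge dw_{A'}$. By (4), equality holds whenever $h$ extends an adapted system for $A'$ to one for $A$, and such an $h$ exists. The case $A=[d]$ is (i). Comparing (5) with (i) gives

$$\kappa(A)-\kappa(A')\le\ell_i. \tag{6}$$

*Fourth, $\Gamma_A\subset\Gamma_{A'}+\mathbb Q\,(\kappa(A)-\kappa(A'))$.* Suppose $\Gamma_A\ne\Gamma_{A'}$. Take a nonzero $h\in\mathbb K_{A'}[w_i]$ of least degree with $v(h)\notin\Gamma_{A'}$. Then $\Gamma_A=\Gamma_{A'}+\mathbb Qv(h)$ and $v(\partial_ih)\in\Gamma_{A'}$. Since $h$ extends an adapted system, it attains the minimum in (5). The inclusion follows.

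Now start from $A=[d]$. As long as some $i\in I\cap A$ gives equality in (6), delete one such $i$ from $A$. Let $B\subset I$ be the set of deleted indices when the process stops. Then $\kappa(A)=\lambda-\sum_{i\in B}\ell_i$ is rational, and the fourth consequence gives $\Gamma_{[d]}\subset\Gamma_A+\mathbb Q$.

Moreover, $\kappa(A)\ne0$. If $m\ge2$, then $\Gamma_A\ne0$ because $\dim\Gamma_{[d]}=m$, and the second consequence applies. If $m=1$, this is the hypothesis. The first consequence now gives $\mathbb Q\subset\Gamma_A$, so $\Gamma_A=\Gamma_{[d]}$.

Hence there are $N$ and $h_j\in\mathbb K_A$ with $v(h_j)=Ns_j$. For $i\in B$ we have $\partial_ih_j=0$. For $i\in I\cap A$ the inequality (6) is strict, and (5) completes the proof. $\Box$

A Metropolis update can jump between charts and across the zero set. The next lemma controls such jumps for every target and every step size.

**Lemma 3.** *Let $h$ be a nonzero rational function and $p$ any density. Draw $w$ from $p$, and let $w'$ be the result of a Metropolis update for $p$ with proposal $w+\sigma\xi$. Here $\xi$ is standard Gaussian, $\sigma\in[0,\infty)^d$, and the product is taken coordinatewise. Put $\rho=\max_i\sigma_i|(\partial_ih/h)(w)|$. For $M\ge2$, outside an event of probability at most $C/M$, either $w'=w$ or*

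$$\text{(a) }\Big|\log\Big|\frac{h(w')}{h(w)}\Big|\Big|\le C\log M,\qquad\text{(b) }\rho\le M^C,\qquad\text{(c) }\Big|\frac{h(w')}{h(w)}-1\Big|\le M^C\rho .$$

*The constant $C$ depends only on $h$ and $d$.*

**Proof of Lemma 3.** For a nonzero polynomial $P$, let $\|P\|_w$ be the largest modulus of a coefficient of $z\mapsto P(w+\sigma z)$. By (P), outside an event of probability $C/M$ the proposal satisfies $|\xi|\le M$ and $|P(w+\sigma\xi)|\ge M^{-C}\|P\|_w$.

The measure of accepted pairs $(w,w')$ is symmetric. For accepted moves, the same statement therefore holds with $w$ and $w'$ interchanged. Also $|P(w)|\le\|P\|_w$ for every $w$. Thus, outside an event of probability $C/M$, an accepted move has $|P(w)|$, $|P(w')|$, $\|P\|_w$ and $\|P\|_{w'}$ equal up to factors $M^C$.

Write $h=P/Q$. Apply this observation to $P$, to $Q$, and to the nonzero polynomials among $Q\partial_iP-P\partial_iQ$. It gives (a). It also gives (b), because $\sigma_i|\partial_iP(w)|\le\|P\|_w$, and likewise for $Q$.

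On a complex polydisc $\max_i|z_i|\le M^{-C}$, each of these polynomials at $w+\sigma z$ differs from its value at $w$ by at most half the modulus of that value. The partial derivatives of $h(w+\sigma z)/h(w)$ are then at most $6\rho$ in modulus. Hence the polynomial

$$\frac{P(w+\sigma z)}{P(w)}-\frac{Q(w+\sigma z)}{Q(w)}$$

is at most $C\rho$ in modulus on the polydisc. By Cauchy's estimates for its coefficients, its modulus at $z=\xi$ is at most $M^C\rho$. Dividing by $Q(w')/Q(w)$ gives (c). $\Box$

We now combine the lemmas. Fix $I$ and $h_1,\dots,h_m$ as in Lemma 2(ii). Choose $\chi_i$ attaining the minimum in Lemma 2(i), and put

$$R_i=\partial_i\chi_i/\chi_i,\qquad R_{ij}=\partial_ih_j/h_j .$$

Then $\alpha(R_i)=-a_i$. Apply Lemma 1 to the list consisting of $F$, the $h_j$, the $R_i$ and the nonzero $R_{ij}$. Define

$$\Theta x=(\langle\alpha(H_a),x\rangle)_a\quad(x\in\mathbb R^m),\qquad y(w)=-\tfrac1N(\log|h_j(w)|)_{j\le m},\qquad\Delta(w)=|\Lambda(w)-\Theta y(w)| .$$

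The map $\Theta$ is injective. The vector $\Lambda-\Theta y$ is a linear function of $\Lambda$ that vanishes on $\operatorname{im}\Theta$. Therefore $\Delta\le C\operatorname{dist}(\Lambda,\operatorname{im}\Theta)$.

There are $\gamma>0$ and a closed ball $D\subset(0,\infty)^m$, with center $x_0$ satisfying $\langle\nu,x_0\rangle=1$, that have the following properties.

- **(D1)** For $x\in D$ and $R_{ij}\ne0$, the number $\langle\alpha(R_{ij})+a_i,x\rangle$ is nonnegative. It is at least $\gamma$ if $i\in I$.
- **(D2)** The set $\Theta D$ is at distance at least $\gamma$ from each of the subspaces forming $\mathcal V$, other than $\operatorname{im}\Theta$.
- **(D3)** There is a compact box $Y\subset(0,1)^{d-m}$ of positive volume such that $\Lambda(g(u))=\Theta x'+O(1)$ for all large $L$, all $x'\in LD$ and all $u''\in Y$.

Property (D1) holds near $s$ by Lemma 2, since an integer vector orthogonal to $s$ is zero.

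For (D3), expand each numerator and denominator $P$ in the list. For small $u''$ we have $|c_\alpha(u'')|\le C^{1+|\alpha|}$. For $x$ near $s$, every nonleading exponent satisfies $\langle\alpha-\alpha(P),x\rangle\ge c(1+|\alpha|)$. The leading terms therefore dominate if $Y$ is close to zero and avoids the zeros of the leading coefficients.

For (D2), each of the other subspaces has dimension at most $m$, so its preimage under $\Theta$ is a proper subspace of $\mathbb R^m$. We take $x_0$ near $s$ outside these preimages, and take $D$ small.

Let $n_*$ be one of the $n_k$, put $L=\log n_*$, and let $r>0$. Let $D'$ be the ball concentric with $D$ of half its radius, and put

$$\Sigma=\{x\in LD':\langle\nu,x\rangle=L\}.$$

We give $\Sigma$ its $(m-1)$-dimensional volume, which is the counting measure when $m=1$. Call replica $k$ *near* if $|\log n_k-L|\le2r$. Call $x\in\Sigma$ *served* if

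$$|\langle a_i,x\rangle+\log\sigma_{k,i}|<4r\qquad\text{for some }i\notin I\text{ and some near }k .$$

**Lemma 4.** *There are $\varepsilon_0,c,C>0$ such that, if $C\le r\le\gamma L/4$ and at most half of $\Sigma$ is served, then $T_{\varepsilon_0}\ge e^{cr}$.*

**Proof of Lemma 4.** Let $G$ be the set of $x\in LD$ such that $0\le\langle\nu,x\rangle-L\le r$ and

$$|\langle a_i,x\rangle+\log\sigma_{k,i}|\ge3r\qquad\text{for all }i\notin I\text{ and all near }k .$$

Define, for almost every $w$,

$$\psi(w)=\mathbf 1\{\Delta(w)\le r\}\,\max\{0,\,1-\operatorname{dist}(y(w),G)\}.$$

*Step 1: $\psi$ takes each of the values 0 and 1 with probability bounded below.* Consider chart points with $u''\in Y$ and $x'=x+tx_0$, where $x\in\Sigma$ is not served and $t$ is bounded. By (D3), $y=x'+O(1)$ and $\Delta=O(1)$, with constants independent of $t$.

For a sufficiently large constant $t_0$, we thus have $\psi=1$ when $t\in[t_0,t_0+1]$, and $\psi=0$ when $t\in[-t_0-1,-t_0]$. Both regions have volume $\asymp L^{m-1}$ in $(x',u'')$. By (1), the density of $p_{n_*}$ on them is $\asymp L^{1-m}$. Hence

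$$p_{n_*}(\psi=0)\ge c_0,\qquad p_{n_*}(\psi=1)\ge c_0. \tag{7}$$

*Step 2: $\psi$ is almost conserved at every temperature.* Let $w\sim p_{n_k}$, and let $w'$ result from updating coordinate $i$. We show that

$$E|\psi(w')-\psi(w)|\le Ce^{-cr}. \tag{8}$$

Fix a small constant $\delta>0$ and assume $\delta r\ge1$. Apply Lemma 1 with threshold $\delta r$ to $w$ and $w'$. Apply Lemma 3 with $M=e^{\delta r}$ to the listed functions and the $\chi_i$, for both $(w,w')$ and $(w',w)$. The exceptional events have total probability at most $Ce^{-c\delta r}$. Outside them, it suffices by symmetry to treat the case $w'\ne w$ and $\psi(w)>0$.

Choose $x\in G$ with $|y(w)-x|\le1$. Since $\Delta(w)\le r$, Lemma 3(a) places both $\Lambda(w)$ and $\Lambda(w')$ within $2r$ of $\Theta x$. Both are also within $\delta r$ of $\mathcal V$. By (D2) and $\gamma L\ge4r$, they are within $\delta r$ of $\operatorname{im}\Theta$. Thus $\Delta(w),\Delta(w')\le C\delta r\le r$, and consequently

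$$|\psi(w')-\psi(w)|\le|y(w')-y(w)|,\qquad\Lambda(w)=\Theta x+O(\delta r).$$

We read off three kinds of components of the last relation. The $F$-component gives $\log n_k=\langle\nu,x\rangle+O(\delta r)$, so replica $k$ is near. The $R_i$-component and Lemma 3(b) for $\chi_i$ give

$$\theta:=\log\sigma_{k,i}+\langle a_i,x\rangle\le C\delta r .$$

If $i\notin I$, the definition of $G$ then forces $\theta\le-3r$. Finally, for $R_{ij}\ne0$,

$$\log\big(\sigma_{k,i}|R_{ij}(w)|\big)=\theta-\langle\alpha(R_{ij})+a_i,x\rangle+O(\delta r)\le-2r .$$

Here we used (D1), together with $\theta\le-3r$ if $i\notin I$ and $\gamma L\ge4r$ if $i\in I$. Lemma 3(c) for the $h_j$ now gives $|y(w')-y(w)|\le Ce^{-r}$. This proves (8).

*Step 3: exchanges do not help.* As in earlier torpid mixing arguments [5], we use a statistic that is invariant under exchanges, namely $S(X)=\sum_k\psi(w^k)$. By (8) and stationarity, $E|S(X_t)-S(X_0)|\le Cte^{-cr}$.

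By independence under $\Pi$ and (7), $|Ee^{\sqrt{-1}\,\pi S}|\le1-2c_0$. Hence one of $\cos\pi S$ and $\sin\pi S$ has variance at least $c_0$. Call it $\Phi$. Then $E(\Phi(X_t)-\Phi(X_0))^2\le Cte^{-cr}$. For $T\le e^{cr/2}$, the time average is within $\sqrt{c_0}/2$ of $\Phi(X_0)$ in $L^2$, so its variance is at least $c_0/4$. We may take $\varepsilon_0=c_0/5$. $\Box$

There are finitely many possible sets $I$, so one $\varepsilon_0$ works for all of them. We can now prove the lower bounds.

**Proof of Theorem 1.** Take $I=\{i:\ell_i\in\mathbb Q\}$. For $i\notin I$, the integer vector $a_i$ is not a multiple of $\nu$. Therefore the fraction of $\Sigma$ on which $\langle a_i,x\rangle$ lies in a given interval of length $l$ is at most $Cl/L$.

(a) Take $n_*=n$. There are at most $Cr$ near replicas, so the served fraction is at most $Cr^2/L$. Apply Lemma 4 with $r=c\sqrt L$.

(b) Let $J$ be a large constant and $r=(\log n)/(13J)$. Choose $J$ values $\log n_k\in[\frac12\log n,\log n]$ separated by at least $(\log n)/(3J)$. Their sets of near replicas are disjoint intervals of indices.

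A step size with $|\log\sigma_{k,i}|>C_1\log n$ serves no point, where $C_1$ is independent of $J$. Truncate all $\log\sigma_{k,i}$ to $[-C_1\log n,C_1\log n]$. By monotonicity, on one of the $J$ intervals the oscillations of the truncated sequences, summed over $i$, are at most $2dC_1(\log n)/J$. For the corresponding $n_*$, the served fraction is at most $C/J\le1/2$. Lemma 4 gives $T_\varepsilon\ge n^c$. $\Box$

**Proof of Theorem 3.** Take $n_*=n$ and $r=\eta L$ with a small constant $\eta$. Near replicas satisfy $\log\sigma_{k,i}=-t_iL+O(r)+o(L)$.

If $m\ge2$, take $I$ as in the previous proof. The served fraction is at most $C\eta+o(1)$.

If $m=1$, every $\ell_i$ is rational. Take $I=\{i:\ell_i=t_i\}$, which satisfies the hypothesis of Lemma 2(ii) by assumption. Now $\Sigma=\{Ls\}$, and

$$\langle a_i,Ls\rangle+\log\sigma_{k,i}=(\ell_i-t_i)L+O(r)+o(L).$$

For small $\eta$ this point is not served. In both cases Lemma 4 applies. $\Box$

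**Proof of Theorem 4, except for (b).** Put $t_i=\lambda_i-\lambda$. By (1) and $|w_i|\le1$, we have $t_i\ge0$. By Markov's inequality, the box $\{|w_i|\le2dE_{p_n}|w_i|\text{ for all }i\}$ has probability at least $1/2$. Since $p_n\le C/Z(n)$, it follows that $Z(n)\le C\prod_iE_{p_n}|w_i|$. By (1), $\sum_it_i\le\lambda$. If this inequality is strict, no subset of the $t_i$ sums to $\lambda$, and Theorem 3 gives (a). $\Box$

The proofs give two further facts. First, the lower bounds remain valid if several coordinates are updated together with the same step sizes $\sigma_{k,i}$, because Lemma 3 allows this. They also hold for any state-independent order of updates and exchanges.

Second, in Theorems 1(a), 3 and 4(a), the slowdown is visible in the target replica alone. Let $\mathcal E$ be the Dirichlet form of the chain of Section 2. By reversibility and the Cauchy–Schwarz inequality, the asymptotic variance of $\psi(w^K)$ is at least $2\operatorname{Cov}(\psi(w^K),S)^2/\mathcal E(S)-1$. By (7) and (8), this is at least $e^{cr}$.

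### Limitation of Theorems 1–4

The proofs use rational coordinates on the resolution, so they do not cover analytic functions that are not comparable to a polynomial. The constants in the exponents are not optimized. Theorem 2 shows that Theorem 1(a) is sharp for one target of each order $m\ge2$, not for every target. The upper bounds concern the stationary chain and do not bound the burn-in from an arbitrary state.

## 4 Specific Target Distributions

Table 1 applies Theorem 4 to three functions on $[-1,1]^2$. The first two are those simulated in [4], where the prior is Gaussian.

**Table 1.** Sampling time of rule (3) on a geometric ladder.

| $f(w)$ | $\lambda$ | $m$ | $\lambda_1-\lambda$ | $\lambda_2-\lambda$ | $T_\varepsilon$ |
|---|---|---|---|---|---|
| $w_1^2w_2^2$ | $1/2$ | 2 | $0$ | $0$ | $\ge n^c$ |
| $w_1^2w_2^4$ | $1/4$ | 1 | $0$ | $1/4$ | $\le(\log n)^C$ |
| $(w_1-w_2)^2+(w_1+w_2)^4$ | $3/4$ | 1 | $1/4$ | $1/4$ | $\ge n^c$ |

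The two test functions of [4] thus lie on opposite sides of the dichotomy. The third function is convex, which shows that the obstruction does not come from multiple modes.

For $w_1^2w_2^2$ on a geometric ladder, Theorems 1 and 2 give

$$\inf_{(\sigma_{k,i})}T_\varepsilon=\exp\big(\Theta(\sqrt{\log n})\big),$$

whereas every monotone design needs at least $n^c$ steps. The square root has a simple interpretation. The variable $-\log|w_1|$ is spread over an interval of length $\frac12\log n$. In time $e^{O(r)}$, a state can use the step sizes of $O(r)$ neighboring replicas, and each step size is useful on a subinterval of length $O(r)$. Covering the interval requires $r^2\gtrsim\log n$.

The condition $m\ge2$ also occurs in higher-dimensional models. In reduced rank regression with $f=\|BA\|^2$, where $A$ and $B$ are square matrices of odd order, one has $m=2$ [16]. Theorems 1 and 3 apply to this model.

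## 5 Summary and Discussion

Under Assumption A, we bounded what step-size design can achieve in the replica exchange method. On a geometric ladder, the Nagata–Mototake rule has polylogarithmic sampling time exactly when $\sum_i(\lambda_i-\lambda)=\lambda$. When $m\ge2$, no change of its exponents or logarithmic factors avoids polynomial cost, however many replicas are added. On a geometric ladder, subpolynomial cost then requires step sizes that are not monotone, and the cost is still at least $\exp(c\sqrt{\log n})$.

It was suggested in [4] that $\lambda$ and $m$ could be estimated from tuned step sizes. Theorem 3 gives a rigorous relation of this kind. If a power-law design has sampling time $n^{o(1)}$, then $m=1$ and $\lambda$ is a sum of some of its exponents.

Our lower bounds assume one step size per replica and coordinate. They do not exclude faster samplers with state-dependent step sizes, or with step sizes randomized over many scales, in the spirit of [17]. It remains open which targets with $m\ge2$ attain the bound of Theorem 1(a).

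## Appendix A: Two lemmas for the upper bounds

We use weak Poincaré inequalities; see [18] for the general theory. We also use the Efron–Stein inequality: under a product measure, the variance is at most the sum of the expected conditional variances in the individual factors.

**Lemma 5.** *If $\operatorname{Var}_\Pi\Phi\le C_*\mathcal E(\Phi)+\varepsilon^2/8$ for all $|\Phi|\le1$, then $T_\varepsilon\le\lceil16C_*/\varepsilon^2\rceil$.*

**Proof of Lemma 5.** Let $\mathcal P$ be the transition operator and $\Psi_j=j^{-1}\sum_{t<j}\mathcal P^t\Phi$. Then $|\Psi_j|\le1$ and $\mathcal E(\Psi_j)=j^{-1}\langle\Psi_j,\Phi-\mathcal P^j\Phi\rangle\le2/j$. Apply the hypothesis to $\Psi_j$. The variance of the time average is at most

$$\frac2{T^2}\sum_{j=1}^Tj\operatorname{Cov}(\Phi,\Psi_j)\le\frac2{T^2}\sum_{j=1}^Tj\sqrt{\frac{2C_*}j+\frac{\varepsilon^2}8}\le2\sqrt{\frac{2C_*}T+\frac{\varepsilon^2}8}.\qquad\Box$$

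For a density $p$, the Dirichlet form of an update of coordinate $i$ with step size $\sigma$ is

$$\mathcal E_{i,\sigma}(\phi)=\frac12\iint(\phi(w)-\phi(w'))^2\min(p(w),p(w'))\,\mathcal N(w_i';w_i,\sigma^2)\,dw_i'\,dw ,$$

where $w'_j=w_j$ for $j\ne i$.

**Lemma 6.** *Let $\mathcal S_i$ be finite sets of step sizes. Let $(Q_a)$ be at most $M$ axis-parallel boxes of a common volume $V$. Assume the following.*

1. *On every box, $M^{-1}\le Vp\le M$.*
2. *The graph joining boxes that share volume at least $2^{-d}V$ is connected.*
3. *For each box and each $i$, the $i$-th side length $l$ satisfies $l/2\le\sigma\le Ml$ for some $\sigma\in\mathcal S_i$.*

*Then every $|\phi|\le1$ satisfies*

$$\operatorname{Var}_p\phi\le CM^6\sum_i\sum_{\sigma\in\mathcal S_i}\mathcal E_{i,\sigma}(\phi)+4\Big(1-p\Big(\bigcup_aQ_a\Big)\Big).$$

**Proof of Lemma 6.** Denote the double sum by $\mathcal D$. Within a box, the Gaussian density supplied by condition 3 is at least $c/(Ml)$. By condition 1 and Efron–Stein, the variance of $\phi$ under the uniform measure on a box is at most $CM^2\mathcal D$.

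The uniform means over adjacent boxes therefore differ by at most $CM\sqrt{\mathcal D}$. By connectedness, all these means are within $CM^2\sqrt{\mathcal D}$ of the mean $\bar\phi$ over the first box. Thus $\int_{Q_a}(\phi-\bar\phi)^2p\le CM^5\mathcal D$. Sum over the boxes, and use $(\phi-\bar\phi)^2\le4$ outside them. $\Box$

For a function $\Phi(X)$, we write $\mathcal E_{k,i,\sigma}(\Phi)$ for $\mathcal E_{i,\sigma}$ applied to replica $k$ and averaged over the other replicas. We have $\mathcal E_{k,i,\sigma_{k,i}}\le CK\mathcal E$. The same bound holds for the Dirichlet form of a single exchange.

## Appendix B: Proof of Theorem 2

Write $\sigma_k$ for the common value of the $\sigma_{k,i}$. We first let replica $k$ use every $\sigma_l$ with $\max(0,k-r+1)\le l\le k$. We then simulate these updates by exchanges.

Put $\beta=n_k$. Let $J$ be the largest nonnegative integer with $4^{J+d}r\le\beta$, and put $J=0$ if there is none. Then $1\le\beta4^{-J}\le4^{d+1}r$. Consider the boxes

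$$Q_j=\prod_i[-2^{-j_i},2^{-j_i}],\qquad j\in\mathbb Z_{\ge0}^d,\quad\sum_ij_i=J .$$

They cover $\{\beta F\le r\}$ up to a null set. This is clear if $J=0$. Otherwise, the integers $\lfloor-\log_2|w_i|\rfloor$ have sum at least $J$ on that set. By (2), the uncovered probability is at most $Ce^{-cr}$.

The conditions of Lemma 6 hold with $M=e^{Cr}$:

- There are at most $(J+1)^d$ boxes, each of volume $2^{d-J}$, and $\beta f\le Cr$ on them. Condition 1 follows from (1) with $\lambda=1/2$.
- Moving one unit from one entry of $j$ to another gives a box sharing half the volume. This gives condition 2.
- All sides lie in $[\beta^{-1/2},2]$. If $k\ge r-1$, the available step sizes are $1,b^{-r},\dots,b^{-r(r-1)}$, and the last is at most $b^r/n$. If $k<r-1$, the step size $1$ is available and all sides are at least $b^{-r}$. This gives condition 3.

By Efron–Stein over the replicas, every $|\Phi|\le1$ satisfies

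$$\operatorname{Var}_\Pi\Phi\le e^{C_1r}\sum_{k,l,i}\mathcal E_{k,i,\sigma_l}(\Phi)+CKe^{-cr}. \tag{9}$$

We bound each term by a path comparison of the kind used in [19]. Let $X'$ differ from $X$ only in coordinate $i$ of replica $k$. For $l\le j\le k$, obtain $X^{(j)}$ from $X$ by moving $w^k$ to position $j$ and shifting $w^j,\dots,w^{k-1}$ up by one position. The path

$$X=X^{(k)},\ \dots,\ X^{(l)},\ X'^{(l)},\ \dots,\ X'^{(k)}=X'$$

has fewer than $2r$ transitions. Each is an exchange, or an update of replica $l$ with its own step size.

Consider the event $\sum_{j=l}^{k-1}n_jf(w^j)\le C_2r$, which does not involve $w^k$. By (2), its complement has probability at most $C^re^{-C_2r/2}$. On the event,

$$\frac{\Pi(X^{(j)})}{\Pi(X)}=\exp\Big((n_k-n_j)f(w^k)-(b-1)\sum_{j'=j}^{k-1}n_{j'}f(w^{j'})\Big)\ge e^{-(b-1)C_2r},$$

and the same holds for $X'$. Apply the Cauchy–Schwarz inequality along the path, and change variables by the permutations of the replicas. This gives

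$$\mathcal E_{k,i,\sigma_l}(\Phi)\le CrKe^{(b-1)C_2r}\mathcal E(\Phi)+2C^re^{-C_2r/2}.$$

Substitute this into (9), recall that $K\le r^2$, and choose the constant $C_2$ large. We obtain $\operatorname{Var}_\Pi\Phi\le e^{Cr}\mathcal E(\Phi)+o(1)$, uniformly in $\Phi$. Since $r\asymp\sqrt{\log n}$, Lemma 5 completes the proof. $\Box$

## Appendix C: Proof of Theorem 4(b)

Put $t_i=\lambda_i-\lambda$, so that $\sum_it_i=\lambda$. Let $\beta$ be large, put $L=\log e\beta$, and set $w_i=\beta^{-t_i}z_i$. By (1), the density of $z$ is $\asymp L^{1-m}e^{-\beta f}$, and $E|z_i|\le L^C$.

Give $w_i$ the weight $t_i$, and decompose $F=\sum_\theta F_\theta$ into weighted homogeneous parts. Then

$$\beta F(w)=\sum_\theta\beta^{1-\theta}F_\theta(z).$$

Let $\Omega$ be the box with $|z_i|\le\lceil L^{C_1}\rceil$ when $t_i>0$, and $|z_i|\le1$ when $t_i=0$. It corresponds to a subset of $W$. For a large constant $C_1$, Markov's inequality and (2) show that the set $\{z\in\Omega:\beta F\le C_1\log L\}$ has probability at least $1-L^{-2}$.

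The density of $z$ is bounded, so this set fills at least a fraction $L^{-C}$ of $\Omega$. Rescale $\Omega$ to $[-1,1]^d$ and apply (P). It follows that all coefficients of $\beta F$, as a polynomial in $z$, are at most $L^C$ in modulus. Hence $F_\theta=0$ for $\theta<1$, and

$$\beta F=F_1(z)+o(1)\quad\text{uniformly on }\Omega .$$

The set $U=\{z\in\Omega:F_1(z)\le C_1\log L+1\}$ therefore has probability at least $1-L^{-2}$. It is connected. Indeed, along $\tau\mapsto(\tau^{t_i}z_i)_i$, $0<\tau\le1$, the value of $F_1$ is $\tau F_1(z)$. As $\tau\to0$, this path reaches the convex subset $\{z\in\Omega:z_i=0\text{ whenever }t_i>0\}$ of $U$.

Let $\eta=1/\lceil L^{C_2}\rceil$. Take all closed cubes of side $2\eta$, with vertices in $\eta\mathbb Z^d$, that lie in $\Omega$ and meet $U$. We have $|\nabla F_1|\le L^C$ on $\Omega$. For large $C_2$, it follows that $\beta f\le C\log L$ on every cube. In $z$-coordinates, the step sizes are $\asymp L^{m_i-m}$. Thus conditions 1 and 3 of Lemma 6 hold with $M=L^C$.

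If two cubes contain a common point of $U$, each contains a grid cell through that point, and these two cells lie in one cube of the family. Since $U$ is connected, condition 2 follows. Lemma 6 gives

$$\operatorname{Var}_{p_\beta}\phi\le L^C\sum_i\mathcal E_{i,\sigma_i(\beta)}(\phi)+4L^{-2}. \tag{10}$$

On a geometric ladder, $L=1+k\log b$, so the error terms are summable. Choose $k_0$, independent of $n$, such that (10) holds for $k\ge k_0$ and these errors sum to at most $\varepsilon^2/8$. For each $k<k_0$, apply Lemma 6 to a fixed grid of overlapping cubes whose union is $W$. This gives a constant factor and no error term.

By Efron–Stein over the replicas, $\operatorname{Var}_\Pi\Phi\le(\log n)^C\mathcal E(\Phi)+\varepsilon^2/8$ for all $|\Phi|\le1$ and all large $n$. Lemma 5 completes the proof. $\Box$
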